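# On the Minimax Cost of Unknown Time Shifts in Robust Clustering of Poisson Event Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Users who share a daily routine need not share a clock, so event streams are often clustered up to a time shift. Existing guarantees for robust clustering treat the shifts as known. We determine what unknown shifts cost.

In our model, $N$ Poisson streams are observed over $L$ periods, each with an arbitrary shift, and an adversary replaces a fraction $\eta$ of them. The class intensities are bounded and have Sobolev smoothness $\beta>0$. The number of classes is fixed, each class holds at least a fixed share of the streams, and $\eta$ is at most a quarter of that share. We find the minimax rate for estimating the intensities up to shift, within constant factors and simultaneously in $N$, $L$ and $\eta$. The rate stalls at $\sqrt{\log L/L}$ once $N\ge L^{1/(2\beta)}$, and it stays there while $\min\{N,1/\eta\}$ is at most polynomial in $L$. For fixed $L$ and no outliers it is $(\log\log N/\log N)^{\max\{\beta,1\}}$. When $N\ge L^{1/(2\beta)}$, the worst-case separation needed for clustering also has order $\sqrt{\log L/L}$. Our estimators are finite searches and are not computationally efficient.

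## 1 Introduction

Television viewing, music listening and online shopping all produce time-stamped events with a daily rhythm. A basic task is to group users by the shape of this rhythm. Two obstacles arise. Some users fit no group, and users in one group may follow the same routine at different hours.

Methods for clustering event streams are usually distance-based (Berndt and Clifford, 1994) or model-based (Xu and Zha, 2017). Zhang, Fang and Yu (2024) combined the two and allowed for outliers. For $N$ streams, $L$ periods, an outlier fraction $\eta$ and a fixed spline basis, they obtained the error bound $\sqrt{\log N/(NL)+\eta/L}$. They also introduced a shift-invariant distance and a step that estimates each user's shift. Their theory does not cover this step, and their simulated clusters are markedly less accurate when shifts are present.

This leaves a basic question open. Each user brings a new unknown shift, and only that user's $L$ periods carry information about it. Can many users make up for short streams? If so, at what rate, and how do outliers interfere?

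We answer these questions for nonparametric intensities and shifts that range over the whole period. Throughout, the intensities are bounded and lie in a Sobolev ball, the number of classes is fixed, and the outliers number at most a quarter of the guaranteed class size. The contributions are as follows.

(a) We determine the minimax rate for estimating the class intensities up to shift (Theorem 1). No separation between classes is assumed, and no Fourier coefficient is assumed to be nonzero. The bounds match within constant factors in all regimes of $N$, $L$ and $\eta$.

(b) We determine how far apart two intensities can be when their randomly shifted streams are close in total variation (Theorem 2). This is the main technical result. Its proof turns the construction of a test into an eigenvalue problem for a random walk on the Fourier frequencies.

(c) For $N\ge L^{1/(2\beta)}$, we show that separation of order $\sqrt{\log L/L}$ suffices for robust clustering. In the worst case it is necessary even when the intensities are known (Theorem 3).

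Section 2 gives the setting and related work. Section 3 describes the procedures, Section 4 states the results, and Section 5 concludes. All proofs are in the supplementary part.

## 2 Preliminary

### 2.1 Data Format

We scale the period to one and write $\mathbb T=\mathbb R/\mathbb Z$. A stream $S$ observed over $L\ge1$ periods is recorded by its event times modulo one. For a Poisson stream with periodic intensity $f$, this record is sufficient, and it is a Poisson process on $\mathbb T$ with intensity $Lf$. We denote its law by $Q_f$ and call $L$ its *exposure*. The sum of $g$ over the events is written $\int g\,dS$.

Let $R_sf=f(\cdot-s)$ and
$$P_f=\int_{\mathbb T}Q_{R_sf}\,ds .$$
Rotating a stream by an independent uniform amount turns $Q_{R_sf}$ into $P_f$, whatever $s$ is.

The norm and inner product are those of $L^2(\mathbb T)$. Put $e_j(t)=e^{2\pi \mathrm ijt}$ and $\hat f_j=\int f\bar e_j$. For $\beta,B,\Omega>0$, define
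$$\mathcal F=\Big\{f:\ 0\le f\le\Omega,\ \sum_j|j|^{2\beta}|\hat f_j|^2\le B^2\Big\}.$$

### 2.2 Robustness

An adversary inspects the clean sample and replaces at most $\eta N$ streams by arbitrary ones. The untouched streams are the *inliers*. Under contamination, the attainable error is governed by a modulus of continuity with respect to total variation (Donoho and Liu, 1991; Chen, Gao and Ren, 2018). Most of our work goes into computing this modulus.

### 2.3 Unknown Shifts

Bigot and Gadat (2010) treated shifted curves as a deconvolution problem. Bigot, Gadat, Klein and Marteau (2013) did the same for Poisson processes. Their polynomial rates require a known shift density whose Fourier coefficients decay polynomially and do not vanish.

Bontemps and Gadat (2013) allowed an unknown shift density in Gaussian white noise. They proved logarithmic upper and lower bounds, which do not match, for the unaligned $L^2$ loss. They left the shift-invariant loss open and expected a polynomial rate for it.

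In multi-reference alignment, Bandeira, Niles-Weed and Rigollet (2020) found worst-case rates for a fixed bandwidth and nonzero coefficients bounded away from zero. Generic or random signals were studied by Perry et al. (2019), Romanov, Bendory and Ordentlich (2021), and Dou, Fan and Zhou (2024). A logarithmic cost of searching over shifts appears in Romanov et al. and in the two-curve testing problem of Collier (2012). In $\mathcal F$ the bandwidth is unbounded and the coefficients may have any sizes, so these results do not determine the rate.

### 2.4 Distance Between Shapes

We use
$$d(f,g)=\min_s\|f-R_sg\|.$$
For two lists of intensities, $d_H$ is the Hausdorff distance induced by $d$. Thus $d_H\le x$ means that every member of either list is within $x$ of some member of the other.

## 3 Robust Clustering Algorithm

The procedures use $\mathcal F$, the number of classes $K$, a lower bound $\pi_{low}$ on the class shares, and $\eta$. With the convention $1/0=\infty$, set
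$$u=\log\big(eL\min\{N,1/\eta\}\big),\qquad \epsilon=(NL)^{-\frac{\beta}{2\beta+1}}+\sqrt{\frac{\log(eL)}L}. \tag{1}$$
The constants $A_1$ and $A_2$ below are large and are fixed in the proofs.

### 3.1 Estimation by Alignment

The least squares contrast of a function $g$ on a stream $S$ is
$$\mathcal L_S(g)=\|g\|^2-\frac2L\int g\,dS .$$

**Algorithm 1.**

1. Take a smallest $\epsilon/2$-net of $\mathcal F$. Take a coarsest regular grid of shifts such that rounding $s$ to the grid moves $R_sf$ by at most $\epsilon/2$ for all $f\in\mathcal F$.
2. A *candidate* consists of $K$ templates from the net, together with a label and a grid shift for each stream. Each label must be used at least $\pi_{low}N$ times. The candidate thus proposes an intensity $g_n$ for stream $n$.
3. Discard a candidate $(g_n)$ if some candidate $(g_n')$ satisfies $\mathcal L_{S_n}(g_n)-\mathcal L_{S_n}(g'_n)>(A_1\epsilon)^2/4$ for at least $\pi_{low}N/2$ indices.
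4. Return the templates $\tilde\lambda_1,\dots,\tilde\lambda_K$ of a remaining candidate, or of any candidate if none remains.
5. Give a stream $S$ the label $k$ for which $\min_s\mathcal L_S(R_s\tilde\lambda_k)$ is smallest, where $s$ runs over the grid.

### 3.2 Estimation Without Alignment

When $u$ is much larger than $\log(eL)$, we fit the law of the streams by the method of Yatracos (1985).

**Algorithm 2.**

1. Rotate each stream by an independent uniform amount.
2. Take a smallest $L^{-1}e^{-c_2u}$-net of $\mathcal F$, where $c_2=\min\{\beta,1\}/16$. List all mixtures $\sum_{k\le K}\pi_kP_{g_k}$ with templates in the net and weights $\pi_k\ge\pi_{low}$ that are multiples of $1/N$.
3. For each ordered pair of listed mixtures, form the event on which the first has the larger density.
4. Return the templates of a listed mixture that minimizes the largest difference between probability and observed frequency over these events.

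Our estimator uses Algorithm 1 if $u\le A_2\log(eL)$ and Algorithm 2 otherwise.

## 4 Theoretical Results

**Assumption 1.** The clean streams are independent, and stream $n$ has law $Q_{R_{s_n}\lambda_{Z_n}}$. The intensities $\lambda_1,\dots,\lambda_K\in\mathcal F$, the labels $Z_n$ and the shifts $s_n\in\mathbb T$ are unknown.

The intensities need not be distinct, and the shifts need not follow any distribution.

**Assumption 2.** Each label occurs at least $\pi_{low}N$ times, where $\pi_{low}>0$.

**Assumption 3.** The outlier fraction satisfies $0\le\eta\le\pi_{low}/4$.

A restriction of this kind is needed, since otherwise the adversary could erase a class. The constants $c$, $C$ and those implicit in $\asymp$ depend only on $\beta,B,\Omega,K,\pi_{low}$ and may change between appearances.

Put $b=\max\{\beta,1\}$. For $L\ge1$ and $u\ge\log(eL)$, define
$$\psi(L,u)=\begin{cases}\dfrac1{\sqrt{Lu}}\cdot\dfrac{\log(eL)}{\log\big(eu/\log(eL)\big)},&u^{2b-1}\le L,\\[3ex]\left(\dfrac{\log(eu^{2b-1}/L)}{u}\right)^{b},&u^{2b-1}>L.\end{cases}$$

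**Theorem 1.** Let $L\ge1$, let $N$ be any sample size for which Assumption 2 can hold, and let $\eta$ satisfy Assumption 3. With $u$ as in (1),
$$\inf_{\tilde\lambda}\ \sup\ \mathbb E\,d_H\big((\tilde\lambda_k),(\lambda_k)\big)\ \asymp\ (NL)^{-\frac{\beta}{2\beta+1}}+\psi(L,u).$$
The supremum is over all parameters satisfying Assumptions 1 and 2 and over all adversaries. The estimator of Section 3 attains this rate.

The first term is the usual rate for $NL$ aligned periods. The second is the joint cost of shifts and outliers. Two special cases follow by substitution.

**Corollary 1.** In the setting of Theorem 1, put $n_*=\min\{N,1/\eta\}$.

(i) If $N\ge L^{1/(2\beta)}$ and $n_*\le L^A$, the rate is $\sqrt{\log(eL)/L}$, with constants that also depend on $A$.

(ii) If $L$ is fixed and $n_*\to\infty$, the rate is $(\log\log n_*/\log n_*)^{\max\{\beta,1\}}$.

By (i), polynomially many additional users do not improve the order of the error. If the outlier fraction is a positive constant, no number of additional users does. By (ii), for short streams all smoothness levels $\beta\le1$ have the same rate.

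Theorem 1 rests on the next result, in which $u$ is a free parameter.

**Theorem 2.** Let $L\ge1$ and $u\ge\log(eL)$.

(a) If $\lambda,\lambda'\in\mathcal F$ and $d(\lambda,\lambda')\ge C\psi(L,u)$, then $\mathrm{TV}(P_\lambda,P_{\lambda'})\ge e^{-Cu}$.

(b) There are $\lambda,\lambda'\in\mathcal F$ with $d(\lambda,\lambda')\ge c\psi(L,u)$ and $\mathrm{TV}(P_\lambda,P_{\lambda'})\le e^{-3u}$.

We now turn to the labels. For $K\ge2$, let $\Delta=\min_{k\ne k'}d(\lambda_k,\lambda_{k'})$.

**Theorem 3.** (a) Suppose that Assumptions 1–3 hold, $N\ge L^{1/(2\beta)}$ and $\Delta\ge C\sqrt{\log(eL)/L}$. With probability at least $1-2e^{-N}$, the following holds after a relabeling of the classes. Algorithm 1 mislabels at most $CN/(L\Delta^2)$ inliers, and it mislabels a new inlier with any shift with probability at most $e^{-cL\Delta^2}$.

(b) For $K=2$ and every $L\ge1$, there are $\lambda_1,\lambda_2\in\mathcal F$ with $\Delta\ge c\sqrt{\log(eL)/L}$ and the following property. If labels and shifts are independent and uniform, every rule mislabels any given stream with probability at least $\frac12-\frac1{40L}$. This holds for every $N$, without outliers, and even if the rule knows $\lambda_1$ and $\lambda_2$.

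With known shifts, two known intensities can be told apart with error $e^{-cL\Delta^2}$ for every $\Delta$ (Lemma 1). Unknown shifts therefore raise the worst-case separation by a factor of order $\sqrt{\log L}$, however large $\beta$ is.

**Remark 1.** Theorem 1 also holds with the $L^1$ norm in the definition of $d$. The upper bound is immediate, and the lower bound is checked in Section E.

**Remark 2.** The proofs use the Poisson law only through shift equivariance and facts (F1)–(F3) below. These also hold for real curves $dY=f\,dt+L^{-1/2}dW$, with $S=LY$, with $f/\sqrt k$ in place of $f/k$ in (F1), and with $c_\Omega=1$ in (F3). So the three theorems hold in Gaussian white noise too. In particular, when the shift density may be uniform, the polynomial rate expected by Bontemps and Gadat (2013) cannot hold uniformly over a Sobolev ball.

## 5 Conclusion

For a fixed number of Poisson classes with bounded Sobolev intensities, we have determined the minimax cost of arbitrary shifts and a small fraction of outliers. The hardest intensities are those whose frequencies satisfy no short additive relation.

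Several questions remain. (i) We do not know whether the rates can be attained in polynomial time. (ii) The dependence on $K$ has not been optimized. (iii) The clustering threshold for $N<L^{1/(2\beta)}$ is not determined here. (iv) Our lower bounds use continuous shifts and growing frequencies. They do not apply to a fixed spline basis or to a fixed finite set of time zones.

---

# Supplementary Material

## A Supporting Results

We use the following standard facts.

**(F1) Splitting.** Assigning events at random to $k$ groups gives $k$ independent streams with the same intensity $f$ and exposure $L/k$. Equivalently, they have intensity $f/k$ and exposure $L$.

**(F2) Linear statistics.** Let $0\le f\le\Omega$. At any exposure $L>0$, the variable $\xi=L^{-1}\int g\,dS-\langle g,f\rangle$ has mean zero and variance at most $C\|g\|^2/L$. If $g$ is real and $|g|\le\Omega$, Bernstein's inequality gives
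$$\Pr(\xi\ge x)\le\exp\{-cLx^2/(\|g\|^2+x)\}.$$

**(F3) Divergences.** We have $\mathrm{TV}(Q_f,Q_g)\le L\|f-g\|$. If $f,g\ge\Omega/4$, then $\mathrm{KL}(Q_f\|Q_g)\le CL\|f-g\|^2$. Under $Q_{\Omega/2}$, the likelihood ratios of $Q_{\Omega/2+f}$ and $Q_{\Omega/2+g}$ have product moment $\exp(c_\Omega L\langle f,g\rangle)$, where $c_\Omega=2/\Omega$.

For $x\le2$, the class $\mathcal F$ contains an $x$-net of size $\exp(Cx^{-1/\beta})$. Also $\|R_sf-f\|\le C|s|^{\min\{\beta,1\}}$ on $\mathcal F$.

If a statistic $W$ has second moment at most $V$ under both $P$ and $P'$, then Cauchy–Schwarz gives
$$|\mathbb E_PW-\mathbb E_{P'}W|\le2\sqrt{V\cdot\mathrm{TV}(P,P')}. \tag{2}$$
Statistics may use auxiliary randomness, since averaging over it preserves means and does not increase second moments.

The two formulas for $\psi$ are both of order $u^{-b}$ when $u^{2b-1}\asymp L$. It follows from the definition that, for each fixed $A\ge1$,
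$$\psi(L,u')\asymp\psi(L,u)\ \text{ if }u\le u'\le Au,\qquad L^{-1/2}u^{-b}\le\psi(L,u)\le C,\qquad\psi(L,\log(eL))\asymp\sqrt{\tfrac{\log(eL)}L}. \tag{3}$$

**Lemma 1.** Let $f,g,g_0$ take values in $[0,\Omega]$, let $S\sim Q_f$, and let $y>0$ satisfy $y\ge4\|g_0-f\|$. With probability at least $1-e^{-cLy^2}$,
$$\mathcal L_S(g)-\mathcal L_S(g_0)\ge-y^2/4,\qquad\text{and}\qquad \mathcal L_S(g)-\mathcal L_S(g_0)>y^2/4\ \text{ if }\|g-f\|\ge y.$$

**Proof of Lemma 1.** The difference equals $\|g-f\|^2-\|g_0-f\|^2-2\xi$, where $\xi$ is the variable of (F2) for $g-g_0$. Put $z=\max\{y,\|g-f\|\}$. Either failure forces $\xi\ge z^2/16$, while $\|g-g_0\|\le2z$. Now apply (F2). ∎

## B Proof of Theorem 2(b)

A *relation* among positive integers $j_i$ is a nonzero integer vector $\alpha$ with $\sum\alpha_ij_i=0$. Its length is $\sum|\alpha_i|$. The next lemma adapts the moment matching argument of Bandeira, Niles-Weed and Rigollet (2020), who also used two-frequency examples.

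**Lemma 2.** Suppose that the $j_i$ have no relation of length at most $\ell$, where $\ell\ge2$. Let
$$f=\sum_ia_i\cos(2\pi j_it),\qquad f'=\sum_ia_i\cos(2\pi(j_it+\varphi_i)),\qquad \sum_i|a_i|\le\Omega/2.$$
If $x=c_\Omega L\|f\|^2\le\ell$, then $\mathrm{TV}(P_{\Omega/2+f},P_{\Omega/2+f'})^2\le(ex/\ell)^\ell$.

**Proof of Lemma 2.** By Cauchy–Schwarz and (F3),
$$4\,\mathrm{TV}^2\le\int\Big(e^{c_\Omega L\langle f,R_sf\rangle}-2e^{c_\Omega L\langle f,R_sf'\rangle}+e^{c_\Omega L\langle f',R_sf'\rangle}\Big)ds .$$
Here $\langle f,R_sf'\rangle=\frac12\sum a_i^2\cos(2\pi(\varphi_i-j_is))$. For $k\le\ell$, the integral of its $k$-th power does not depend on $\varphi$, because a surviving term involving $\varphi$ would give a relation of length at most $k$. So the powers up to $\ell$ cancel, and
$$\mathrm{TV}^2\le\sum_{k>\ell}\frac{x^k}{k!}\le\Big(\frac x\ell\Big)^\ell e^\ell. \qquad∎$$

We take $\lambda=\Omega/2+f$ and $\lambda'=\Omega/2+f'$ in two constructions.

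**Two frequencies.** For $\ell\ge2$, the pair $\{1,\ell\}$ has no relation of length at most $\ell$. Let $f$ and $f'$ be
$$a\cos(2\pi t)\pm(a/\ell)\cos(2\pi\ell t).$$
Both intensities lie in $\mathcal F$ if $a\le c\ell^{1-b}$. Moreover $d(\lambda,\lambda')\ge ca/\ell$. Indeed, the first frequency gives this bound for shifts at distance at least $1/(4\ell)$ from zero, and the second gives it for the other shifts.

If $u^{2b-1}>L$, put $\theta=\log(eu^{2b-1}/L)$, $\ell=\lceil Au/\theta\rceil$ and $a=c\ell^{1-b}$. Since $\theta\le Cu$, we have $2\le\ell\le2Au/\theta$ for large $A$. For small $c$,
$$ex/\ell\le Cc^2L\ell^{1-2b}\le Cc^2\theta^{2b-1}e^{-\theta}\le e^{-\theta/2}.$$
With $A\ge12$, Lemma 2 gives $\mathrm{TV}\le e^{-3u}$. Also $d\ge c\ell^{-b}\ge c\psi$.

If $u^{2b-1}\le L$, take $\ell=\lceil6u\rceil$ and $a=c\sqrt{u/L}\le cu^{1-b}$. For small $c$ we get $\mathrm{TV}\le e^{-3u}$ and $d\ge c/\sqrt{Lu}$.

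**Many frequencies.** Let $u^{2b-1}\le L$, keep $\ell=\lceil6u\rceil$, and put
$$r=\left\lfloor \frac{c_1\log(eL)}{\log(eu/\log(eL))}\right\rfloor$$
with $c_1$ small. If $r=0$, the previous construction suffices, so assume $1\le r\le\ell$.

Choose a prime $p$ with $(4e\ell/r)^r<p\le4(4e\ell/r)^r$. Then $p>\ell$. Since $r\log(4e\ell/r)$ increases in $r$,
$$r\log(4e\ell/r)\le c_1\big(2+\log(28/c_1)\big)\log(eL).$$
Hence $p^{\beta+1}\le C\sqrt L$ when $c_1$ is small.

Set $j_0=p$ and draw $j_1,\dots,j_r$ independently and uniformly from $\{1,\dots,p\}$. A relation of length at most $\ell$ has $(\alpha_1,\dots,\alpha_r)\ne0$ and $\sum_{i\ge1}\alpha_ij_i\equiv0\pmod p$. Each such congruence has probability $1/p$. There are at most $2^r\binom{\ell+r}r\le(4e\ell/r)^r<p$ of them. So some choice of frequencies has no such relation.

Next we choose the phases. Cover the circle of shifts by at most $2p/\delta$ points with spacing at most $\delta/p$. The points of $\mathbb T^{r+1}$ within Euclidean distance $\delta\sqrt{r+1}$ of the curve $s\mapsto(j_is)_i$ are then covered by that many balls of radius $2\delta\sqrt{r+1}$. Their total volume is at most
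$$\frac{2p}\delta(9\delta)^{r+1}\le72\Big(\frac{36e\ell\delta}r\Big)^r,$$
which is less than one for $\delta=cr/\ell$. Choose $\varphi$ outside these balls.

Let every $a_i$ equal $a=c\sqrt{u/(rL)}$. For small $c$, the bound $p^{\beta+1}\le C\sqrt L$ puts both intensities in $\mathcal F$, and Lemma 2 gives $\mathrm{TV}\le e^{-3u}$. Finally,
$$d(\lambda,\lambda')\ge ca\delta\sqrt r\ge cr/\sqrt{Lu}\ge c\psi. \qquad∎$$

## C Supporting Results on Random Walks

Consider the continuous-time walk on $\mathbb Z$ that starts at zero and jumps by $j$ at rate $\rho_j=\rho_{-j}\ge0$, for $0<|j|\le m$. Its law $p_t$ satisfies
$$\sum_np_t(n)e_n(s)=e^{-tD(s)},\qquad D(s)=\sum_j\rho_j(1-\cos2\pi js).$$
The energy of a real sequence $w$ is
$$\mathcal E(w)=\frac12\sum_{n,j}\rho_j\big(w(n+j)-w(n)\big)^2=\int D(s)\Big|\sum_nw(n)e_n(s)\Big|^2ds. \tag{4}$$
For a probability law $\nu$, put
$$h_j(\nu)^2=\sum_n\big(\sqrt{\nu(n+j)}-\sqrt{\nu(n)}\big)^2,\qquad I(\nu)=\mathcal E(\sqrt\nu)=\frac12\sum_j\rho_jh_j(\nu)^2.$$
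Convolution does not increase $h_j$. The next lemma is a Hellinger analogue of the inequality of Stam (1959).

**Lemma 3.** If $h_j(\nu)\le1$, then $h_j(\nu^{*k})^2\le16h_j(\nu)^2/k$.

**Proof of Lemma 3.** Let $\tau=1-h_j(\nu)^2/2\ge1/2$ and $\sigma(n)=\sqrt{\nu(n)\nu(n+j)}/\tau$. Both $\sigma$ and $\sigma(\cdot-j)$ are probability laws whose $\chi^2$-divergence from $\nu$ is at most $\tau^{-2}-1\le4h_j(\nu)^2$.

Among $k$ independent summands of law $\nu$, replace a uniformly chosen one by a summand of law $\sigma$. The joint likelihood ratio is an average of $k$ independent terms. Hence
$$\chi^2(\sigma*\nu^{*(k-1)}\,\|\,\nu^{*k})\le4h_j(\nu)^2/k.$$
The same holds for the translate of $\sigma*\nu^{*(k-1)}$ by $j$. Squared Hellinger distance is at most $\chi^2$, so the triangle inequality finishes the proof. ∎

**Lemma 4.** Fix $A\ge1$. Let $u\ge1$ and $\Lambda\ge\max\{\sum_j\rho_j,u^{-A}\}$. Put
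$$G=\log(eu(1+\Lambda)),\qquad\kappa=\frac uG,\qquad r=\frac G{\log\kappa},\qquad\Gamma=\begin{cases}u,&u\le\Lambda,\\ \Lambda\log^2(eu/\Lambda),&u>\Lambda.\end{cases}$$
Suppose that $m\le e^{AG}$ and that $\kappa$ exceeds a constant depending on $A$. Then there is a real sequence $w$ supported on $\{n:p_1(n)\ge e^{-u}\}$ with
$$\sum_nw(n)^2=1,\qquad\mathcal E(w)\le Cr^2\Gamma/u^2,$$
where $C$ depends only on $A$.

**Proof of Lemma 4.** We build a law with small $I$, show that it mostly stays where $p_1\ge e^{-u/2}$, and truncate its square root. Step 2 is a discrete analogue of the gradient estimate of Hamilton (1993). Step 3 is related to the bounds on speed by entropy in Erschler and Karlsson (2010).

We discard jumps of rate zero and work on the subgroup generated by the others. There $p_t>0$, and $-\log p_t(n)$ grows at most polynomially while $p_t(n)$ decays exponentially. This justifies the termwise differentiations below.

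Set $t_*=c_0u^2/(r\Gamma)$ and $T=t_*\log\kappa$, where $c_0\le1$ is fixed in Step 3. The constants in Steps 1–3 do not depend on $c_0$. Note that $r\ge1$ and $\Gamma\le2u$, so $t_*\ge\kappa$ for large $\kappa$. Also $T\le\kappa^C$. Indeed, if $u\le\Lambda$ then $t_*=c_0\kappa\log\kappa$, and otherwise $t_*\le u^{A+2}$ and $\kappa\ge\sqrt u$.

Every law used below therefore has variance at most $e^{CG}$, and hence Shannon entropy $H\le CG$.

*Step 1: a family with small energy.* Along the walk,
$$\frac d{dt}H(p_t)=\frac12\sum_{n,j}\rho_j\big(p_t(n+j)-p_t(n)\big)\log\frac{p_t(n+j)}{p_t(n)}\ge4I(p_t).$$
Since $I(p_t)$ is nonincreasing, for $t\le T$ we get
$$\int_0^tI(p_{t'})\,dt'\le CG,\qquad I(p_t)\le CG/t. \tag{5}$$
By the first bound, some $t_0\in[t_*\kappa^{-1/2},t_*\kappa^{-1/4}]$ has $t_0I(p_{t_0})\le Cr$.

Call a jump $j$ *rare* if $h_j(p_{t_0})>1$. The rare jumps have total rate
$$\varrho\le2I(p_{t_0})\le Cr\kappa^{1/2}/t_*.$$
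Let $\mu$ be the law at time $T$ of the walk that uses only the rare jumps, and put $\nu_t=p_t*\mu$.

By (5) applied to that walk, the rare jumps contribute at most $CG/T=Cr/t_*$ to $I(\nu_t)$. For the other jumps we apply Lemma 3 to $p_{t_0}$ with $k=\lfloor t/t_0\rfloor$. This gives
$$I(\nu_t)\le Cr/t\qquad(t_0\le t\le t_*). \tag{6}$$
For $t\le t_0$ we use $I(\nu_t)\le CG/t$. Since $Gt_0\le Crt_*$,
$$\int_1^{t_*}\sqrt{I(\nu_t)}\,dt\le C\sqrt{rt_*}. \tag{7}$$

*Step 2: a gradient estimate.* Put $q=-\log p_1$, $\phi(x)=x\log x-x+1$ and $x_{n,j}=p_1(n+j)/p_1(n)$. We claim that
$$\sum_j\rho_j\phi(x_{n,j})\le q(n). \tag{8}$$
Write the position at time one as $X=\sum jN_j$, with independent $N_j\sim\mathrm{Poisson}(\rho_j)$. Then $\mathbb E[N_j\mid X=n]=\rho_jx_{n,-j}$. The variable
$$Y=\prod_jx_{n,-j}^{N_j}e^{-\rho_j(x_{n,-j}-1)}$$
has mean one. Jensen's inequality gives $1\ge p_1(n)\exp\mathbb E[\log Y\mid X=n]$, which is (8) by the symmetry of the rates.

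*Step 3: the family stays where $p_1$ is large.* Let $M(t)=\sum_n\nu_t(n)q(n)$. The laws $\nu_1$ and $p_1$ differ only in that the rare Poisson counts have their means multiplied by $1+T$. By data processing,
$$M(1)=H(\nu_1)+\mathrm{KL}(\nu_1\|p_1)\le CG+\varrho\,\phi(1+T)\le CG\kappa^{1/2}\log\kappa .$$

For $x,y\ge1$ and $z>0$, we have
$$\log^2x\le2\phi(x),\qquad \log^2x\le C\log^2(ey)+C\phi(x)/y, \tag{9}$$
$$(z-1)\log x\le3|\sqrt z-1|\log x+C\log(ey)\,(z-1)\log z+C\phi(x)/y. \tag{10}$$
The first inequality follows from $\phi(e^t)=\int_0^tve^vdv$. For the others, use $\phi(x)\ge x/e$ when $x\ge e$. The second follows by splitting at $x=ey$. In (10), the first term suffices if $z\le2$, and the second suffices if $z>2$ and $x\le ezy$. In the remaining case use $\log x\le\log(zy)+x/(zy)$.

Now let $x=x_{n,j}$ and $z=\nu_t(n+j)/\nu_t(n)$. Write $\Sigma^+$ for the sum with weights $\rho_j\nu_t(n)$ over the pairs $(n,j)$ with $x>1$. Summation by parts gives $M'(t)=\Sigma^+[(z-1)\log x]$. By the definitions and (8),
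$$\Sigma^+[(\sqrt z-1)^2]\le I(\nu_t),\qquad\Sigma^+[(z-1)\log z]\le\frac d{dt}H(\nu_t),\qquad\Sigma^+[\phi(x)]\le M(t).$$
As long as $M(t)\le u$, the bounds (9), with $y=u/\Lambda$ when $u>\Lambda$, give
$$\Sigma^+[\log^2x]\le C\Gamma. \tag{11}$$
Apply (10) with $y=\kappa t_*$ and then Cauchy–Schwarz:
$$M'(t)\le C\sqrt{\Gamma I(\nu_t)}+C\log\kappa\,\frac d{dt}H(\nu_t)+\frac{Cu}{\kappa t_*}.$$
Integrating and using (7) and $G=u/\kappa$, we obtain
$$M(t)\le Cu\big(\sqrt{c_0}+\kappa^{-1/2}\log\kappa\big).$$
Fix $c_0$ small and then take $\kappa$ large, so that the right side is at most $u/4$. By continuity, $M(t)\le u/4$ on all of $[1,t_*]$.

*Step 4: truncation.* Let $\nu=\nu_{t_*}$, $\zeta=\min\{1,(2-2q/u)_+\}$ and $w=\zeta\sqrt\nu$. Then $w$ has the required support, and Markov's inequality gives $\sum w^2\ge\nu(q\le u/2)\ge1/2$.

Orient each edge so that $x_{n,j}\ge1$. Then
$$|w(n+j)-w(n)|\le\big|\sqrt{\nu(n+j)}-\sqrt{\nu(n)}\big|+\frac2u\sqrt{\nu(n)}\log x_{n,j}.$$
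By (6) and (11), $\mathcal E(w)\le Cr/t_*+C\Gamma/u^2\le Cr^2\Gamma/u^2$. Normalizing $w$ completes the proof. ∎

## D Proof of Theorem 2(a)

**Overview.** We attach to $\lambda$ a random walk whose rates are proportional to its power spectrum. If this walk reaches $n$ with probability at least $e^{-u}$, then the phase $e_n(s)$ of the unknown shift has an unbiased estimator of size $e^{Cu}$. Lemma 4 combines these phases into a weight concentrated on the shifts $s$ with $R_s\lambda$ close to $\lambda$. This weight yields a test against every distant shape. One remaining case, with $\beta>1$, needs a separate arithmetic argument.

Let $m$ be the least positive integer with $Bm^{-\beta}\le L^{-1/2}u^{-b}$. Then $m\le C(Lu)^C\le e^{Cu}$. Let $\Pi$ project onto the frequencies $|j|\le m$. By (3),
$$\|f-\Pi f\|\le\min\{L^{-1/2},\psi\}\qquad(f\in\mathcal F).$$
By (F2), the empirical Fourier coefficients of a stream of exposure $L'$ give an unbiased estimator of $\Pi f$. Its covariance operator has norm at most $C/L'$.

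**Lemma 5.** There is a constant $\gamma\in(0,1/2]$ with $2\gamma\Omega^2\le1$ and the following property. Let $\lambda\in\mathcal F$, $u\ge\log(eL)$, and $\rho_j=2\gamma L|\hat\lambda_j|^2$ for $0<|j|\le m$. If $p_1(n)\ge e^{-u}$, then there is a statistic $\Phi_n$ with $|\Phi_n|\le e^{Cu}$ whose mean under $Q_{R_s\lambda}$ is $e_n(s)$ for every $s$.

**Proof of Lemma 5.** Write $\mathbb E_s$ for expectation under $Q_{R_s\lambda}$. Put $z_s=\Pi(R_s\lambda-\lambda)$ and $y(s)=L\|R_s\lambda-\lambda\|^2$. Then
$$D(s)=\gamma L\|z_s\|^2,\qquad\gamma(y-4)\le D\le\gamma y.$$
We first build a statistic whose mean approximates $e^{-D(s)}$. Split the stream into two halves.

*Localization.* On the first half, let $\tilde g$ minimize the contrast over an $L^{-1/2}$-net of $\{R_s\lambda\}$ of size $CL^C$. Lemma 1 and a union bound give
$$\Pr\big(L\|\tilde g-R_s\lambda\|^2\ge x\big)\le e^{-c_3x}\qquad\text{for }x\ge C\log(eL).$$
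Fix $\gamma\le c_3/16$ satisfying the bounds in the statement. Put $Y=Au/\gamma$ with $A$ large, and let $\chi$ be the indicator of $L\|\tilde g-\lambda\|^2\le4Y$. By the triangle inequality,
$$1-\mathbb E_s\chi\le e^{-16Au}\ \text{ if }y\le Y,\qquad\mathbb E_s\chi\le e^{-4\gamma y}\ \text{ if }y\ge16Y. \tag{12}$$

*Powers of the distance.* Let $k=\lceil16e^2Au\rceil$ and split the second half into $2k$ parts. They give independent unbiased estimators $\tilde z_1,\dots,\tilde z_{2k}$ of $z_s$. Their second moment operators have norm at most $\|z_s\|^2+Ck/L$.

For $i\le k$, let $\Pi_i$ project onto the span of $\{z_s^{\otimes i}:s\in\mathbb T\}$. Projections of this kind were used by Liu and Li (2022). The map $s\mapsto z_s^{\otimes i}$ is a trigonometric polynomial of degree at most $mi$, so $\Pi_i$ has rank at most $2mk+1$. Put $U_0=1$ and
$$U_i=\big\langle\Pi_i(\tilde z_1\otimes\dots\otimes\tilde z_i),\ \Pi_i(\tilde z_{k+1}\otimes\dots\otimes\tilde z_{k+i})\big\rangle .$$
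By independence,
$$\mathbb E_sU_i=\|z_s\|^{2i},\qquad\mathbb E_sU_i^2\le(2mk+1)\big(\|z_s\|^2+Ck/L\big)^{2i}.$$

Let $U=\chi\sum_{i\le k}(-\gamma L)^iU_i/i!$. Minkowski's inequality and (12) give
$$\mathbb E_sU^2\le(\mathbb E_s\chi)(2mk+1)e^{2D+Ck}\le e^{Cu}\qquad\text{for all }s.$$
The mean of $U$ is $(\mathbb E_s\chi)\sum_{i\le k}(-D)^i/i!$. If $y\le16Y$, the sum is within $e^{-k}$ of $e^{-D}$, and $(1-\mathbb E_s\chi)e^{-D}\le e^{2-Au}$, as one sees by treating $y\le Y$ and $y>Y$ separately. If $y>16Y$, both $|\mathbb E_sU|$ and $e^{-D}$ are at most $e^{2-Au}$. So for large $A$,
$$\sup_s|\mathbb E_sU-e^{-D(s)}|\le e^{-u}/2 .$$

*Extraction of a frequency.* Consider the complex measure $\mu_n=\int\bar e_n(s)Q_{R_s\lambda}\,ds$, with total variation norm $\|\mu_n\|$. We have
$$\Big|\int U\,d\mu_n\Big|\ge p_1(n)-e^{-u}/2\ge e^{-u}/2.$$
Since $|\mu_n|\le P_\lambda$, Cauchy–Schwarz gives $\|\mu_n\|\ge e^{-Cu}$. Choose a statistic $V$ with $|V|\le1$ and $\int V\,d\mu_n=\|\mu_n\|$. Then
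$$\Phi_n(S)=\|\mu_n\|^{-1}\int\bar e_n(v)\,V(S\text{ rotated by }v)\,dv$$
has the required bound and mean. ∎

We now prove the theorem. By (3), we may increase $u$ by a constant factor, so we assume that $u/\log(eL)$ exceeds a large constant. When $u^{2b-1}>L$, put
$$\theta=\log(eu^{2b-1}/L),\qquad m_0=u/\theta,$$
so that $\psi=m_0^{-b}$ and $cu/\log u\le m_0\le u$. If also $\beta>1$, call a frequency $j\ge1$ *strong* when $|\hat\lambda_j|>m_0^{1-\beta}j^{-3/4}$. In all other situations no frequency is called strong.

### D.1 No Strong Frequency

Apply Lemma 5 to $\lambda/4$. We check that Lemma 4, for the resulting rates, gives a sequence $w$ with
$$\mathcal E(w)\le CL\psi^2. \tag{13}$$

If $u^{2b-1}\le L$, take $\Lambda=L$. Then $\Gamma=u$ and $\log(eL)\le G\le2\log(eL)$. Hence $r^2\Gamma/u^2=r^2/u\le CL\psi^2$.

If $u^{2b-1}>L$, take
$$\Lambda=6Lm_0^{2-2b}=6eu\,\theta^{2b-2}e^{-\theta}.$$
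This bounds the total rate. For $\beta\le1$ the reason is $\|\lambda\|\le\Omega$, and for $\beta>1$ it is $\sum_{j\ne0}|j|^{-3/2}<6$. We have $u^{2-2b}\le\Lambda\le Cu$ and $u/\Lambda\le e^\theta$. Thus $G\asymp\log u$, $r\le C$ and $\Gamma\le C\Lambda\theta^2$. It follows that $r^2\Gamma/u^2\le CLm_0^{-2b}=CL\psi^2$.

In both cases $m\le e^{AG}$ for a fixed $A$, and $\kappa$ is large. This proves (13).

The support of $w$ has at most $e^u$ points, so $\Phi=\sum_nw(n)\Phi_n$ satisfies $|\Phi|\le e^{Cu}$. Split the stream into four parts $S^1,\dots,S^4$ of exposure $L$. Their common intensity $f$ is a shift of $\lambda/4$ or of $\lambda'/4$. The last two parts give independent unbiased estimators $\tilde z_3,\tilde z_4$ of $\Pi(f-\lambda/4)$. For $\delta=C'\psi$, define
$$W=\Phi(S^1)\,\overline{\Phi(S^2)}\,\big(\langle\tilde z_3,\tilde z_4\rangle-\delta^2\big).$$
Its second moment is at most $e^{Cu}$. Given $f$, its mean is
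$$|\mathbb E_f\Phi|^2\big(\|\Pi(f-\lambda/4)\|^2-\delta^2\big).$$

By (4) and (13), the mean of $W$ under $P_\lambda$ is $\mathcal E(w)/(\gamma L)-\delta^2\le-\delta^2/2$ for large $C'$. Under $P_{\lambda'}$ the mean is nonnegative whenever $d(\lambda,\lambda')\ge4\delta+2\psi$. Since $\delta\ge e^{-Cu}$, inequality (2) gives $\mathrm{TV}\ge e^{-Cu}$.

### D.2 A Strong Frequency

Let $j_0$ be strong and put $v=\log(ej_0)$. Since $|\hat\lambda_{j_0}|\le Bj_0^{-\beta}$,
$$j_0\le Cm_0^{(\beta-1)/(\beta-3/4)},$$
and so $j_0\log m_0\le m_0$ for large $u$. We assume $\mathrm{TV}(P_\lambda,P_{\lambda'})\le e^{-Au}$ with $A$ large and prove $d(\lambda,\lambda')\le Cm_0^{-\beta}$.

*Invariant products.* Let $j_1,\dots,j_k$ be integers with sum zero. The product $\prod\hat\lambda_{j_i}$ is shift invariant. Splitting into $k$ parts gives an unbiased estimator of it with second moment at most $\prod(|\hat\lambda_{j_i}|^2+Ck/L)$. By (2),
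$$\Big|\prod_i\hat\lambda_{j_i}-\prod_i\hat\lambda'_{j_i}\Big|\le2e^{-Au/2}\prod_i\Big(\max\{|\hat\lambda_{j_i}|,|\hat\lambda'_{j_i}|\}^2+\frac{Ck}L\Big)^{1/2}. \tag{14}$$
The lists $(0)$ and $(j,-j)$ show that $\hat\lambda_0$ and all $|\hat\lambda_j|^2$ agree with their counterparts to within $Ce^{-Au/2}$.

Let
$$J=\{j:\ 0<|j|\le m_0,\ |\hat\lambda_j|\ge m_0^{-\beta-1}\},$$
which contains $\pm j_0$. For $j\in J$, let $\omega_j$ be the unit complex number with the argument of $\hat\lambda'_j/\hat\lambda_j$. Shifting $\lambda'$ by $s$ multiplies $\omega_j$ by $\bar e_j(s)$. The differences of moduli and the frequencies outside $J$ contribute at most $Cm_0^{-\beta}$ to the distance under any shift. It therefore suffices to shift $\lambda'$ so that
$$\sum_{j\in J}|\hat\lambda_j|^2|\omega_j-1|^2\le Cm_0^{-2\beta}. \tag{15}$$

First shift so that $\omega_{j_0}=1$. Put $\ell=\lceil v^{2\beta+1}\rceil$, and fix a constant $C_*$, depending only on $\beta$, with $3j_0+\ell v\le C_*j_0$. We claim:

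(∗) Suppose that a list of at most $C_*j_0$ elements of $J$ has a sum that is divisible by $j_0$ and at most $C_*j_0m_0/v$ in absolute value. Then the product of its $\omega_j$ is within $e^{-u}$ of one.

To see this, append at most $C_*m_0/v$ copies of $j_0$ or $-j_0$ to make the sum zero. The new length $k$ is at most $Cm_0$. Divide (14) by $\prod|\hat\lambda_{j_i}|$. Each original entry contributes a factor at most $m_0^C$. Each appended entry contributes at most $(4+Ce^\theta j_0^{3/2})^{1/2}\le e^{C\theta v}$. The product of all factors is at most
$$\exp(Cj_0\log m_0+Cm_0\theta)\le e^{Cu}.$$
Taking $A$ large proves (∗). Further shifts by multiples of $1/j_0$ preserve it.

*Low frequencies.* Let $J_1=\{j\in J:|j|\le m_0/v\}$, and let $\mathcal H$ be the subgroup of $\mathbb Z/j_0\mathbb Z$ generated by $J_1$. Represent each $h\in\mathcal H$ by a list of fewer than $j_0$ elements of $J_1$, and let $\chi(h)$ be the product of the $\omega_j$ over this list. By (∗),
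$$|\chi(h+h')-\chi(h)\chi(h')|\le e^{-u},\qquad|\chi(j\bmod j_0)-\omega_j|\le e^{-u}\quad(j\in J_1).$$
By Parseval's identity, some character $\chi_0$ of $\mathcal H$ has $|\mathrm{avg}\,\chi\bar\chi_0|\ge j_0^{-1/2}$. Translating the variable in this average by $h$ gives $|\chi(h)-\chi_0(h)|\le\sqrt{j_0}\,e^{-u}$.

Every character of $\mathcal H$ has the form $h\mapsto e_h(s)$ with $s$ a multiple of $1/j_0$. After this shift,
$$|\chi(h)-1|\le e^{-u/2}\quad(h\in\mathcal H),\qquad|\omega_j-1|\le e^{-u/2}\quad(j\in J_1). \tag{16}$$

*High frequencies.* Let $J_2=J\setminus J_1$ and
$$a^2=\sum_{J_2}|\hat\lambda_j|^2\le B^2(v/m_0)^{2\beta}.$$
If $a=0$, then (15) already holds. Otherwise let $\mathcal T$ be the group of multiples $s$ of $1/j_0$ with $e_h(s)=1$ for all $h\in\mathcal H$. Shifts in $\mathcal T$ preserve (16). Define
$$g(s)=\frac12+\frac1{2a^2}\sum_{j\in J_2}|\hat\lambda_j|^2\omega_j\bar e_j(s)\in[0,1],$$
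and define $g_0$ in the same way with every $\omega_j$ replaced by one.

Expand $g^\ell$ as a convex combination indexed by lists of at most $\ell$ elements of $J_2$. Averaging over $\mathcal T$ keeps exactly the lists whose sum lies in $\mathcal H$ modulo $j_0$. Append to such a list the representative of the negative of its sum. The result satisfies the hypotheses of (∗), because $\ell m_0+j_0m_0/v\le C_*j_0m_0/v$. By (16), the product of the $\omega_j$ over the original list is within $2e^{-u/2}$ of one.

Since $g_0\ge0$, $g_0(0)=1$ and $|\mathcal T|\le j_0\le u$, we get
$$\operatorname{avg}_{\mathcal T}g^\ell\ge\operatorname{avg}_{\mathcal T}g_0^\ell-2e^{-u/2}\ge\frac1{j_0}-2e^{-u/2}\ge e^{-v}.$$
So some $s\in\mathcal T$ has $1-g(s)\le v/\ell$. For this shift,
$$\sum_{J_2}|\hat\lambda_j|^2|\omega_j\bar e_j(s)-1|^2=4a^2(1-g(s))\le4B^2m_0^{-2\beta}.$$
Together with (16), this proves (15) and Theorem 2(a). ∎

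## E Proof of Theorem 1 and Theorem 3

We first pass from one class to $K$ classes.

**Lemma 6.** Let $\bar P=\sum_{k\le K}\pi_kP_{\lambda_k}$ and $\bar P'=\sum_{k\le K}\pi'_kP_{\lambda'_k}$ have templates in $\mathcal F$ and weights at least $\pi_{low}$. Let $u'\ge\log(eL)$. If the two template lists have $d_H\ge C\psi(L,u')$, then $\mathrm{TV}(\bar P,\bar P')\ge e^{-Cu'}$.

**Proof of Lemma 6.** By symmetry, assume that $d(\lambda_1,\lambda'_k)\ge C\psi(L,u')$ for all $k$. Split a stream into $2K$ parts $S^1,\dots,S^{2K}$ and rotate each by an independent uniform amount. Given the template $\lambda$, the parts are independent with law $P_{\lambda/(2K)}$.

By Theorem 2(a), there are events $E_k$ such that $a_k=P_{\lambda'_k/(2K)}(E_k)$ differs from $P_{\lambda_1/(2K)}(E_k)$ by at least $e^{-Cu'}$. The statistic
$$\prod_k\big(1_{E_k}(S^{2k-1})-a_k\big)\big(1_{E_k}(S^{2k})-a_k\big)$$
is bounded by one and has conditional mean $\prod_k(P_{\lambda/(2K)}(E_k)-a_k)^2$. Its mean is zero under $\bar P'$ and at least $\pi_{low}e^{-2KCu'}$ under $\bar P$. ∎

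**Lemma 7.** Under Assumptions 1–3 and for large $A_1$, Algorithm 1 achieves $d_H<A_1\epsilon$ with probability at least $1-e^{-NL\epsilon^2}$.

**Proof of Lemma 7.** We have $\epsilon^{-1/\beta}\le NL\epsilon^2$ and $L\epsilon^2\ge\log(eL)$, and the shift grid has at most $CL^C$ points. So there are at most $e^{CNL\epsilon^2}$ candidates. One of them, $(g_n^0)$, is within $\epsilon$ of the true intensity at every index.

Put $y=A_1\epsilon$. For a candidate $(g_n)$, call $n$ *exceptional* if the conclusion of Lemma 1 fails for $g_n$, $g_n^0$ and the clean stream. The probability of at least $\pi_{low}N/4$ exceptional indices is at most $2^N\exp(-cLy^2\pi_{low}N/4)$. For large $A_1$, a union bound shows that no candidate has that many, with the stated probability.

On this event, for each candidate, fewer than $\pi_{low}N/2$ indices are exceptional or corrupted. Hence $(g_n^0)$ is not discarded.

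Now take a candidate whose templates have $d_H\ge y$. Either a true template is at distance at least $y$ from all proposed ones, or a proposed template is at distance at least $y$ from all true ones. In both cases $g_n$ is at distance at least $y$ from the true intensity at $\pi_{low}N$ or more indices. More than $\pi_{low}N/2$ of these are neither exceptional nor corrupted, so comparison with $(g_n^0)$ discards the candidate. ∎

**Proof of Theorem 1: upper bound.** The loss is at most $\Omega$. If $u\le A_2\log(eL)$, Lemma 7 bounds the risk by $A_1\epsilon+\Omega/(eL)\le C\epsilon$. By (3), this is the claimed rate.

Suppose that $u>A_2\log(eL)$ with $A_2$ large. Then $\min\{N,1/\eta\}\ge e^{u/2}$ and $L\le e^{c_2u}$. The logarithm of the number of mixtures in Algorithm 2 is therefore at most
$$Ce^{u/8}+K\log(N+1)\le CN^{1/4}.$$
The rotated clean streams are independent, and their average law is $\bar P=\sum\pi_kP_{\lambda_k}$, where $\pi_k$ are the true class shares. By Hoeffding's inequality, with probability at least $1-e^{-\sqrt N}$, every observed frequency in the algorithm is within $CN^{-1/4}+\eta$ of its $\bar P$-probability.

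By (F3), some listed mixture is within $e^{-c_2u}$ of $\bar P$. Total variation between two listed mixtures is attained on one of the listed events. So the selected mixture $\tilde P$ satisfies
$$\mathrm{TV}(\tilde P,\bar P)\le3e^{-c_2u}+2(CN^{-1/4}+\eta)\le Ce^{-c_2u}.$$
Apply Lemma 6 with $u'=c'u$, choosing first $c'$ small and then $A_2$ large. With (3), this gives $d_H\le C\psi(L,u)$. The failure probability is at most $\exp(-e^{u/4})\le C\psi(L,u)$.

**Proof of Theorem 1: lower bound.** Take all $K$ intensities equal.

Let $\lambda,\lambda'$ be the pair of Theorem 2(b), and draw the shifts independently and uniformly. Couple the two clean samples optimally, stream by stream. The expected number of differing streams is at most
$$Ne^{-3u}\le\max\{1,\eta N\}/20.$$
By Markov's inequality, at most $\eta N$ streams differ with probability at least $0.95$. On that event an adversary can turn the first sample into the second. By the triangle inequality the two risks sum to at least $0.95\,d(\lambda,\lambda')$, so the minimax risk is at least $c\psi(L,u)$.

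For the other term, take zero shifts and no outliers. Let $\varphi$ be a nonzero smooth bump supported in $(0,1)$, and consider
$$\Omega/2+cM^{-\beta}\sum_{i=0}^{M-1}\omega_i\varphi(Mt-i),\qquad\omega\in\{0,1\}^M.$$
For small $c$ these functions exceed $\Omega/4$ and lie in $\mathcal F$, by interpolation between integer Sobolev norms. The Varshamov–Gilbert bound gives $e^{cM}$ of them at pairwise $L^1$ distance at least $\delta=c'M^{-\beta}$.

The shifts of any one function are covered by $CM$ balls of $L^1$ radius $\delta/6$. Each concentric ball of radius $\delta/3$ contains at most one member of the packing. We can therefore keep $e^{cM}/(CM)$ members that are $\delta/6$ apart after every shift.

By (F3), the Kullback–Leibler divergences between the samples are at most $CNLM^{-2\beta}$. Let $M$ be a large multiple of $(NL)^{1/(2\beta+1)}$. Fano's inequality (Tsybakov, 2009, Chapter 2) gives the lower bound $c(NL)^{-\beta/(2\beta+1)}$ in $L^1$, and hence in $L^2$. ∎

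For Remark 1, it remains to treat the pairs of Section B. A difference $g=f-R_sf'$ either has two frequencies or has frequencies with no relation of length at most four. In both cases $\|g\|_4\le C\|g\|$, and Hölder's inequality gives $\|g\|_1\ge c\|g\|$.

**Proof of Theorem 3.** (a) Since $N\ge L^{1/(2\beta)}$, we have $\epsilon\le2\sqrt{\log(eL)/L}$, and the net provides at most $e^{CN}$ template lists. Fix a list with $d_H<y=A_1\epsilon$. We may assume $\Delta\ge16y$, so its members match the true intensities one to one.

For a clean stream, some grid shift of the correct template is within $2y$ of its intensity. Every shift of every other template is at distance at least $\Delta/2\ge8y$. By Lemma 1, the stream is mislabeled with probability at most
$$CKL^Ce^{-cL\Delta^2}\le e^{-c'L\Delta^2}.$$
This also applies to a new inlier.

For the fixed list, at least $xN$ clean streams are mislabeled with probability at most $2^Ne^{-c'L\Delta^2xN}$. Take $x=C/(L\Delta^2)$ and sum over all lists. The total probability is at most $e^{-N}$. By Lemma 7, the returned list has $d_H<y$ except with probability $e^{-N}$.

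(b) Take the pair of Theorem 2(b) with $u=\log(eL)$. By (3), it has the stated separation, and $\mathrm{TV}\le(eL)^{-3}\le1/(20L)$. The other streams are independent of the given stream and its label. The least possible error probability is therefore
$$\frac{1-\mathrm{TV}}2\ge\frac12-\frac1{40L}. \qquad∎$$
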